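\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Optimal Windows for Online Source Routing\\ of Weakly Admissible Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a {\em window} an online source routing algorithm needs in the Adversarial Queueing Model. Time is cut into windows of $w$ steps, and the packets injected in each window can be routed with at most $rw$ paths on each of the $m$ links. The algorithm fixes the path of a packet at injection time. It must meet the same condition with a larger window $W$ and rate $(1+\ve)r$. Andrews, Fern\'andez, Goel and Zhang achieved $W=O(w\ve^{-2}\log m)$ for constant $r$.

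We show that this bound is optimal, and we find the leading constant. For every fixed $\ve>0$, as $m$ and $rw$ grow, the smallest window that can be guaranteed on all networks is
$$(1+o(1))\,\frac{w\ln m}{\ve-\ln(1+\ve)}.$$
The lower bound holds for randomized algorithms, with a single destination and paths of two links. The algorithm of Andrews et al.\ attains it after a change of parameters.

We then let $\ve$ shrink with the size of the network. For all small $\ve$ and large $m$, a bidirectional ring already forces $W=\Omega(w\ve^{-2}\ln(1+\ve m^2))$. Up to constant factors, no network is worse when $\ve\ge m^{-2+\Omega(1)}$ or $\ve\le m^{-2}$. Finally, we derive lower bounds on burstiness and on packet delay. The delay bound holds for every scheduling protocol.
\end{abstract}

\section{Introduction}
\label{s:intro}

In {\em source routing} a packet receives its whole path when it enters the network. This separates routing from scheduling. If the paths overload no link, then any universally stable scheduling protocol can deliver the packets with bounded delay. The difficulty is that each path is chosen before the competing traffic is known. In this paper we determine what this lack of knowledge costs.

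We work in the Adversarial Queueing Model~\cite{BKRSW}, as extended to routing by Andrews, Fern\'andez, Goel and Zhang~\cite{AFGZ}. The network has $m$ directed links, each of which can forward one packet per step. A set of paths is {\em weakly $(w,r)$-admissible} if time can be partitioned into windows of $w$ steps so that no link is used by more than $rw$ of the packets injected in any one window. An adversary injects packets for which such paths exist, but reveals only their sources and destinations. An online algorithm must choose weakly $(W,R)$-admissible paths, where $R=(1+\ve)r$. The ratio $W/w$ serves as its competitive ratio.

The algorithm of~\cite{AFGZ} sends each packet along a shortest path, with link lengths that are exponential in the recent load. For small $\ve$ its ratio is about $9\ln m/(r\ve)^2$. No lower bound is given there. It is natural to ask whether the factor $1/\ve^2$ belongs to the problem, or only to the multicommodity flow method of Garg and K\"onemann~\cite{GK} from which the algorithm is derived.

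Throughout, the adversary is weakly admissible, which is the hypothesis of the routing theorem of~\cite{AFGZ}. That paper also defines a stricter adversary, which is constrained in {\em every} interval of $w$ or more steps. Passing from the weak notion to the strict one changes $w$ and $r$, and we do not claim our bounds for the strict adversary with the same parameters.

\subsection{The Optimal Window for a Fixed Rate Increase}

\paragraph{Our result.}
Let
$$\varphi(\ve)=\ve-\ln(1+\ve),$$
which is about $\ve^2/2$ for small $\ve$. In Section~\ref{s:sharp} we show that, for fixed $\ve>0$, the optimal worst-case ratio is $(1+o(1))\ln m/\varphi(\ve)$ as $m$ and $rw$ tend to infinity. The lower bound applies to centralized, randomized algorithms with unlimited computation, even if they may split a packet over several paths. It uses an acyclic network with one destination and paths of two links. The upper bound is the algorithm of~\cite{AFGZ} with a different step size. Thus, for small $\ve$ and large networks, their window can be reduced by a factor of about $4.5/r^2$ and by no more.

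The proof uses link lengths, as the algorithm does, but ours are random and form a martingale. One can think of a hidden link whose load will be measured at the end. The length of a link is then the probability that it is the hidden one, given the past. Whatever the algorithm does, a packet adds at least its shortest-path distance to the expected load of the hidden link. The adversary has only $\ln m$ nats of information to give away. We show that it can force an excess of an $\ve$ fraction in every window while giving away only about $\varphi(\ve)$ nats per window.

\paragraph{Relation to previous work.}
For a single window the problem is online congestion minimization, whose competitive ratio in directed networks is $\Theta(\log m)$~\cite{AAFPW,ANR}. One use of a hard instance, followed by traffic that keeps the links full, gives $W/w=\Omega(\ve^{-1}\log m)$. We know of no earlier lower bound of order $\ve^{-2}\log m$. To obtain one, the adversary must keep gaining over many windows, although each new packet gives the algorithm a chance to repair earlier mistakes.

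Within a window we use the nested sets of Azar, Naor and Rom~\cite{ANR}. Across windows we repeatedly group links that are at the same level and drive them apart. This idea appears in the carpool lower bound of Ajtai et al.~\cite{Ajtai} and in the cup game of Kuszmaul and Narayanan~\cite{KN}. Klein and Young~\cite{KY} proved that Dantzig--Wolfe methods need $\Omega(\ve^{-2}\log m)$ iterations when $\ve$ is not too small. Their bound concerns oracle algorithms for a fixed packing problem, and so does not apply to an online router that knows the whole network.

\subsection{Small Rate Increases on a Ring}

The networks of Section~\ref{s:sharp} are built for the purpose, and they are very large compared with $1/\ve$. One might hope for much better windows on ordinary topologies, or when $\ve$ is polynomially small in $m$.

\paragraph{Our result.}
In Section~\ref{s:ring} we consider the bidirectional ring, where the only decision is whether to send a packet clockwise or counterclockwise. For $\ve$ below an absolute constant and $m$ above one, we prove
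$$W/w=\Omega\bigl(\ve^{-2}\ln(1+\ve m^2)\bigr).$$
This matches the upper bound $O(\ve^{-2}\log m)$ whenever $\ve\ge m^{-2+\gamma}$ for a constant $\gamma>0$. For $\ve\le m^{-2}$ it becomes $\Omega(m^2/\ve)$, which an elementary algorithm matches if computation is free. Between these ranges the bounds differ by a factor $O(\log m)$. The lower bound survives even if each routing decision may be postponed for $w-2$ steps.

\paragraph{Relation to previous work.}
Our adversary runs a noisy binary search for the hidden link, always querying near the median, as in Horstein's feedback scheme~\cite{Horstein}. Offering two choices of nearly equal cost is the standard strategy in Spencer's balancing games~\cite{Spencer}. B\'ar\'any~\cite{Barany} showed that such games have bounded value when there are finitely many possible moves. The threshold at $\ve=m^{-2}$ has a similar cause, since there are $O(m^2)$ source-destination pairs.

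\subsection{The Effects on Burstiness and Delay}

In Section~\ref{s:delay} we show that the loss is not an artifact of measuring the output in windows. On a large ring at rate $r=1/(1+\ve)$, with $\ve$ small, every online source routing algorithm causes delay $\Omega(w\ve^{-1}\ln(1+\ve m^2))$, whichever scheduling protocol is used.

There is also a consequence for maximum flow time on $k$ machines, where each job may run on a given subset of the machines. Anand et al.~\cite{Anand} proved a lower bound of $\Omega(k)$ without extra speed, and gave a $(2/\ve)$-competitive algorithm with speed $1+\ve$ that postpones its assignments. For algorithms that assign jobs on arrival they proved a lower bound of $\Omega(\log k)$. We obtain $(\ln k)/(16\ve)$ for each fixed $\ve\le1$ and all large $k$.

\subsection{Other Related Work}

Martingales of posterior distributions are a basic tool for repeated games with incomplete information~\cite{AM}. Neyman~\cite{Neyman} showed that the largest variation of a $T$-step martingale of distributions on $m$ points has order $\sqrt{T\log m}$. Our bounds are related to this estimate. The additional work lies in finding martingales whose variation can be turned into load by admissible injections in a fixed network.

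\section{Lower Bounds from Random Link Lengths}
\label{s:method}

\subsection{Definitions}

We assume that $0<r\le1$, that $q=rw$ is an integer with $q\ge2$, and that $m\ge2$. We write $R=(1+\ve)r$. Stability calls for $R<1$, but no proof uses this. The $i$th {\em input window} consists of steps $(i-1)w+1,\dots,iw$. An injection sequence is {\em feasible} if the packets of each input window have paths that use every link at most $q$ times. The {\em load} of a link is the number of packets that the algorithm routes through it.

The algorithm knows the network, $w$, $r$ and $\ve$. It {\em achieves window $W$} if, for every feasible sequence, its paths are weakly $(W,R)$-admissible. The partition into windows of $W$ steps may have any offset, and the offset may be chosen in hindsight. For a randomized algorithm the sequence is fixed in advance, and we ask only for success with positive probability. Our lower bounds also allow packets to be split fractionally.

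An {\em attack of $T$ windows} is a random process with finitely many outcomes, independent of the algorithm. At each step $\tau=1,\dots,Tw$ the adversary first makes some random choices. Its choices so far, denoted ${\cal F}_\tau$, determine the packets injected at step $\tau$ and a length $\ell_\tau(e)\ge0$ for each link $e$. We require the following.
\begin{enumerate}
\item In every outcome the injections are feasible.
\item The total length $\sum_e\ell_\tau(e)$ always equals a constant $\Lambda>0$.
\item The lengths form a martingale, i.e.\ $\E[\ell_{\tau+1}(e)\mid{\cal F}_\tau]=\ell_\tau(e)$.
\end{enumerate}
The {\em distance} of a packet injected at step $\tau$ is the length under $\ell_\tau$ of a shortest path from its source to its destination. The {\em value} of the attack is the expected total distance of its packets, divided by $\Lambda$.

\subsection{From Attacks to Windows}

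\begin{lemma}
\label{l:dual}
Against any online algorithm, the expected maximum load produced by an attack is at least its value.
\end{lemma}
\begin{proof}
Fix the random choices of the algorithm. Let $A_\tau(e)$ be the load on $e$ from packets injected at step $\tau$. It is determined by ${\cal F}_\tau$. A maximum is at least a weighted average, so
$$
\E\Bigl[\max_e\sum_\tau A_\tau(e)\Bigr]
\ \ge\ \frac1\Lambda\sum_{\tau,e}\E[\ell_{Tw}(e)A_\tau(e)]
\ =\ \frac1\Lambda\sum_{\tau,e}\E[\ell_{\tau}(e)A_\tau(e)].
$$
The equality is the martingale property. The sum $\sum_e\ell_\tau(e)A_\tau(e)$ is the total length of the paths chosen at step $\tau$, which is at least the total distance of their packets.
\end{proof}

\begin{lemma}
\label{l:window}
Let $T_0\ge8$ and $\ve'>\ve$ satisfy $(\ve'-\ve)T_0\ge8(1+\ve)$. Suppose that for every positive integer $T\le T_0$ there is an attack of $T$ windows with value at least $(1+\ve')qT$. Then no online algorithm achieves a window $W\le T_0w$.
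\end{lemma}
\begin{proof}
An algorithm that achieves $W$ also achieves every multiple of $W$. We may therefore assume that $T_0w/2<W\le T_0w$. Let $T=\lfloor W/w\rfloor-1$, so that $T_0/4\le T\le T_0$. Every interval of $W$ steps contains $T$ consecutive input windows, and
$$(1+\ve')qT\ \ge\ (1+\ve)q(T+2)\ >\ RW.$$

There are $W$ possible offsets for the partition. Choose intervals $I_1,I_2,\dots$ of $W$ steps, separated by at least $w$ steps, so that each partition has infinitely many of them among its windows. Run an independent copy of the attack inside each $I_j$, and inject nothing else. The resulting sequence is feasible.

Let $p>0$ be the smallest probability of an outcome of the attack. Condition on the random choices of the algorithm and on the copies before $I_j$. By Lemma~\ref{l:dual}, some outcome of the copy in $I_j$ puts more than $RW$ of its packets on one link. This event therefore has conditional probability at least $p$. It follows that, with probability one, every partition has an overloaded window. By Fubini's theorem there is a fixed feasible sequence on which the algorithm fails with probability one.
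\end{proof}

\section{The Optimal Window for a Fixed Rate Increase}
\label{s:sharp}

\subsection{The Lower Bound}

We prove the following.

\begin{theorem}
\label{t:sharp}
For every $\ve>0$ and $\gamma\in(0,1)$ there are $m_0$ and $w_0$ with the following property. For each $m\ge m_0$ there is a network with at most $m$ links on which, for all $w\ge w_0$, no online algorithm achieves a window
$$W\le(1-\gamma)\,\frac{w\ln m}{\varphi(\ve)}.$$
The network is acyclic, its paths have at most two links, and all injected packets have the same destination.
\end{theorem}

The construction has a real parameter $\eta>\ve$ and integer parameters $h$, $S$, $K$ and $L$. Only $L$ will depend on $m$. We set $\mu=\eta/(1+\eta)$ and $w_0=h$.

\paragraph{Network.}
There is a destination $d$, and a node $v$ for every vector in $\{1,\dots,K\}^L$. We call these nodes {\em servers}. Each server has one link to $d$. A {\em line in direction $i$} is a set of $K$ servers that agree in all coordinates except the $i$th. For each nonempty subset $U$ of a line there is a source $s_U$, with a link to every server in $U$. There are $LK^{L-1}$ lines, so the number of links is at most
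\begin{equation}
\label{eq:size}
K^L(1+L2^K).
\end{equation}
Links that leave a source always have length zero. By the length of a server we mean the length of its link to $d$. The distance of a packet injected at $s_U$ is thus the smallest length of a server in $U$.

\paragraph{Rounds.}
A {\em round} is played on a group of $h$ servers that lie on one line and have the same length $x$. It occupies the first $h$ steps of an input window. Initially all $h$ servers are {\em live}. For $j=h,h-1,\dots,1$ the adversary acts as follows.
\begin{enumerate}
\item It injects $q$ packets at $s_U$, where $U$ is the set of the $j$ live servers.
\item If $j\ge2$, then at the start of the next step it picks a live server uniformly at random. That server ceases to be live, and its length is multiplied by $1-\mu$. The other $j-1$ live lengths are multiplied by $1+\mu/(j-1)$.
\end{enumerate}
Each update preserves the total length and the expected length of every server. The injections are feasible, because each batch can be sent through the server that is picked just after it, and the last batch through the last live server.

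When $j$ servers are live, each has length $a_jx$, where
$$a_h=1,\qquad a_{j-1}=a_j\Bigl(1+\frac{\mu}{j-1}\Bigr).$$
At the end of the round the lengths are $z_1x,\dots,z_hx$ in a random order, where $z_1=a_1$ and $z_j=(1-\mu)a_j$ for $j\ge2$. Note that $\sum_jz_j=h$.

\paragraph{Epochs.}
An {\em epoch} lasts $S$ input windows and is played on a line whose servers start with equal lengths. We describe it for total length 1. At the start of each window, the servers are divided into classes of equal length. Each class is split by a fixed rule into groups of size $h$, with fewer than $h$ servers left over. The adversary plays a round on every group. For every leftover server $v$ it injects $q$ packets at $s_{\{v\}}$, and leaves the length of $v$ unchanged.

\paragraph{Analysis.}
We first compute what the adversary gains in a round and how much information it gives away. Define
$$g=\eta\Bigl(1-\frac{a_1}h\Bigr),\qquad H=\frac1h\sum_{j=1}^hz_j\ln z_j.$$

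\begin{lemma}
\label{l:round}
The packets of a round have total distance $(1+g)qhx$. Moreover, $0\le H\le\varphi(\eta)+a_1/h$, and $a_1/h\to0$ as $h\to\infty$ with $\eta$ fixed.
\end{lemma}
\begin{proof}
The total distance is $qx\sum_ja_j$. Since $1/(1-\mu)=1+\eta$,
$$\sum_ja_j=a_1+(1+\eta)(h-a_1)=(1+g)h.$$
Also, $a_1=\prod_{i=1}^{h-1}(1+\mu/i)\le\exp(\mu(1+\ln h))$, which is $o(h)$ because $\mu<1$.

Convexity gives $H\ge0$. For the upper bound take $x=1$, and follow the sum of $y\ln y$ over the lengths $y$ in the group. It starts at 0 and ends at $hH$. The update with $j$ live servers increases it by
\begin{align*}
&a_j\Bigl[(1-\mu)\ln(1-\mu)+(j-1+\mu)\ln\Bigl(1+\frac\mu{j-1}\Bigr)\Bigr]\\
&\qquad\le a_j\Bigl[(1-\mu)\ln(1-\mu)+\mu+\frac{\mu^2}{j-1}\Bigr]
\ =\ z_j\varphi(\eta)+\mu(a_{j-1}-a_j).
\end{align*}
Here we used $\ln(1+y)\le y$ and $\ln(1-\mu)+\mu/(1-\mu)=\varphi(\eta)$. Summing over $j\ge2$ gives $hH\le h\varphi(\eta)+a_1$.
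\end{proof}

Next we show that a line of slightly more than $\exp(HS)$ servers supports $S$ windows. The point is that the leftover servers carry almost none of the length.

\begin{lemma}
\label{l:epoch}
Given $\ve$ and $\gamma$, we can choose $\eta$, $h$, $S$, $K\ge2$ and $\ve'>\ve$ so that
$$\ln K\le(1+\gamma)\varphi(\ve)S,$$
and so that the packets in every window of an epoch have total distance at least $(1+\ve')q$.
\end{lemma}
\begin{proof}
Choose $\eta>\ve$ with $\varphi(\eta)<(1+\gamma)\varphi(\ve)$. By Lemma~\ref{l:round} we can fix $h$, and then $\xi>0$, so that
$$g>\ve\qquad\mbox{and}\qquad H+3\xi\le(1+\gamma)\varphi(\ve).$$
Let $M(\theta)=\frac1h\sum_jz_j^{1+\theta}$. Since $M(0)=1$ and $M'(0)=H$, we can fix $\theta>0$ with $\ln M(\theta)\le\theta(H+\xi)$. By convexity $M(\theta)\ge1$. Set
$$K=\lceil\exp((H+2\xi)S)\rceil.$$
For large $S$ we have $\ln K\le(H+3\xi)S$, which gives the first claim.

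Consider the sum of the $(1+\theta)$th powers of the lengths on the line. It starts at $K^{-\theta}$. A window multiplies the contribution of each group by exactly $M(\theta)$ and does not change the contribution of the leftover servers. Hence, in every outcome and at the start of every window, the sum is at most
$$K^{-\theta}M(\theta)^S\le\exp(-\theta\xi S).$$
In particular, no length exceeds $\exp(-\theta\xi S/(1+\theta))$ at such a time.

At the start of a window each length has the form $K^{-1}\prod_jz_j^{n_j}$ with integers $0\le n_j\le S$. There are therefore at most $(S+1)^h$ classes, and the total length $\rho$ of the leftover servers satisfies
$$\rho\le h(S+1)^h\exp\bigl(-\theta\xi S/(1+\theta)\bigr).$$
This bound tends to 0 as $S\to\infty$. By Lemma~\ref{l:round} the packets of the window have total distance
$$q\bigl[(1-\rho)(1+g)+\rho\bigr]=q\bigl[1+(1-\rho)g\bigr].$$
It remains to take $\ve'=(\ve+g)/2$ and $S$ large enough.
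\end{proof}

A single line has too many subsets to give the correct constant. We therefore chain $L$ epochs, one for each direction.

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Take the parameters from Lemma~\ref{l:epoch}. At the start of epoch $i$, values $c_1,\dots,c_{i-1}$ have been chosen, and a total length of 1 is spread uniformly over
$$V_i=\{v:\ v_1=c_1,\dots,v_{i-1}=c_{i-1}\}.$$
The set $V_i$ is a disjoint union of $K^{L-i}$ lines in direction $i$. Identify each of them with $\{1,\dots,K\}$ through the $i$th coordinate. The adversary plays the same epoch, with the same random choices, on all these lines. Thus a server $v\in V_i$ has length $K^{-(L-i)}\pi(v_i)$, where $\pi$ is the current length vector of a single epoch of total length 1.

When the epoch is over, the adversary draws $c_i$ from the distribution $\pi$ and spreads the length uniformly over $V_{i+1}$. A server $v\in V_i$ receives length $K^{-(L-i)}$ with probability $\pi(v_i)$, and length 0 otherwise. This is again a martingale step.

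The groups and leftover servers in a window are disjoint, so the injections are feasible. Stopping after $T\le LS$ windows gives an attack with $\Lambda=1$ and value at least $(1+\ve')qT$.

Let $L$ be the largest integer for which~(\ref{eq:size}) is at most $m$. Since $K$ is fixed, $L\ln K=(1-o(1))\ln m$. For large $m$,
\begin{equation}
\label{eq:T0}
T_0:=LS\ \ge\ \frac{L\ln K}{(1+\gamma)\varphi(\ve)}\ \ge\ (1-\gamma)\frac{\ln m}{\varphi(\ve)}.
\end{equation}
As $\ve'$ does not depend on $m$, the hypotheses of Lemma~\ref{l:window} hold for large $m$, and the theorem follows.
\end{proof}

\subsection{A Matching Protocol}

The protocol below and its analysis are those of~\cite{AFGZ}. Only the parameters differ. We give the proof so that the constant can be checked.

\paragraph{Protocol.}
Let
$$\mu=\frac{\ve}{1+\ve},\qquad t=\Bigl\lceil\frac q{q-1}\cdot\frac{\ln m}{\varphi(\ve)}\Bigr\rceil.$$
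Every link has a weight, which is reset to 1 once every $t$ input windows. Each packet takes a path of least weight, and the weights on that path are then multiplied by $1+\mu/q$.

\begin{theorem}
\label{t:upper}
On every network with at most $m$ links, and for every $\ve>0$, this protocol achieves window $tw$.
\end{theorem}
\begin{proof}
Let $D_i$ be the total weight $i$ windows after a reset. Fix paths for the packets of window $i$ that use each link at most $q$ times. Weights only grow between resets. Hence the weight of the path chosen for a packet, at the time of the choice, is at most the weight of its fixed path at the end of the window. The latter weights sum to at most $qD_i$. It follows that $D_i\le D_{i-1}+\mu D_i$, and so $D_t\le m(1-\mu)^{-t}=m(1+\ve)^t$.

A link with load $A$ in these $t$ windows has weight $(1+\mu/q)^A$. Therefore
$$A\ln(1+\mu/q)\ \le\ \ln m+t\ln(1+\ve)\ \le\ t\bigl(\ve-\varphi(\ve)/q\bigr),$$
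by the choice of $t$. On the other hand,
$$(1+\ve)q\ln(1+\mu/q)\ \ge\ \ve-\frac{\ve^2}{2q(1+\ve)}\ \ge\ \ve-\varphi(\ve)/q.$$
Here we used $\ln(1+y)\ge y-y^2/2$ and $\varphi(\ve)=\int_0^\ve\frac{y\,dy}{1+y}\ge\frac{\ve^2}{2(1+\ve)}$. Together these give $A\le(1+\ve)qt=Rtw$.
\end{proof}

For fixed $\ve$, Theorems~\ref{t:sharp} and~\ref{t:upper} show that the optimal worst-case ratio is $(1+o(1))\ln m/\varphi(\ve)$ as $m,q\to\infty$.

\section{Small Rate Increases on a Ring}
\label{s:ring}

The {\em bidirectional ring} is a cycle of $n$ edges, each of which consists of two opposite links. It has $m=2n$ links.

\begin{theorem}
\label{t:ring}
There are absolute constants $c,\ve_0>0$ and $m_0$ such that, for all $0<\ve\le\ve_0$, no online algorithm on the bidirectional ring with $m\ge m_0$ links achieves a window
$$W\le c\,\frac{w\ln(1+\ve m^2)}{\ve^2}.$$
\end{theorem}

\subsection{The Lower Bound}

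In each window the adversary asks for a route between two nodes that are almost antipodal under the current lengths. It then shortens one of the two routes at random and fills every link outside that route. The tie must be accurate to about $\ve$, which may be far less than $1/m$. We therefore use the source for a coarse adjustment and the destination for a fine one.

\paragraph{Lengths.}
Let $k$ be the power of two with $m/8<k\le m/4$, and assume $k\ge4$. Let $N$ be a power of two with $1\le N\le k^2/16$. Define
\begin{equation}
\label{eq:ring}
b=\min\{k,4N\},\qquad \lambda=\frac b{8N}\le\frac12,\qquad
L=\log_2(k\lambda)=\log_2\min\Bigl\{\frac{k^2}{8N},\frac k2\Bigr\}.
\end{equation}
Then $L$ is a positive integer.

The two links of an edge always have the same length, which we call the length of the edge. In clockwise order the ring consists of a {\em main arc} of $k$ edges, a {\em fine arc} of $b$ edges, and the remaining $n-k-b\ge0$ edges. The main arc has total length 1. Each edge of the fine arc has fixed length $1/(8N)$, and the remaining edges have length 0. The circumference is $C=1+\lambda$, and $\Lambda=2C\le3$.

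The lengths on the main arc change in $L$ {\em phases}. During a phase all its length lies on an interval $J$ of edges. In the first phase $J$ is the whole main arc. A length $\alpha$ is spread uniformly over the first half of $J$, and $1-\alpha$ over the second half. The phase starts with $\alpha=1/2$. At the last step of each input window, a fair coin changes $\alpha$ by $\pm1/(2N)$. The phase ends when $\alpha$ reaches 0 or 1. The length is then uniform on one half of $J$, and this half becomes the interval of the next phase. After $L$ phases the lengths stay fixed. We call a window {\em active} if it belongs to one of the phases.

These lengths form a martingale. In every phase $|J|\ge k/2^{L-1}=2/\lambda$, so no edge is ever longer than $\lambda$. Since $\lambda\le C/2$, every link is a shortest path between its endpoints.

\paragraph{Injections.}
Measure positions clockwise by length, so that the main arc is $[0,1]$ and the fine arc is $[1,1+\lambda]$. At the start of an active window, choose a node $u$ of the main arc whose position $x$ satisfies $|x-1/2|\le\lambda/2$. Such a node exists because no edge is longer than $\lambda$. The antipodal point $x+C/2$ then lies in the fine arc. Choose a node $v$ of the fine arc within $1/(16N)$ of that point. Both choices follow a fixed rule. The injections are as follows.
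\begin{enumerate}
\item At the first step of the window, inject $q$ packets from $u$ to $v$.
\item At the last step, toss the coin and update the lengths. Let $P$ be the clockwise path from $u$ to $v$ if $\alpha$ increased, and the counterclockwise path otherwise. For every link not on $P$, inject $q$ packets from its tail to its head.
\end{enumerate}
In a window that is not active, inject $q$ packets from the tail to the head of every link at the last step. All these injections are feasible. The first batch can use $P$, and every other packet can use its own link.

\paragraph{Analysis.}
We bound the gain in one active window and then count the active windows.

\begin{lemma}
\label{l:gain}
Conditioned on the earlier windows, an active window contributes at least $q(1+1/(48N))$ to the value. Any other window contributes $q$.
\end{lemma}
\begin{proof}
The second claim holds because every link is a shortest path. Consider an active window. Each packet of the first batch has distance at least $C/2-1/(16N)$.

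Since $1/4\le x\le3/4$, node $u$ lies in $J$. If it lies in the first half, then $x=f\alpha$, where $f$ is the fraction of the edges of that half that precede $u$. Otherwise $1-x=f(1-\alpha)$, where $f$ is the fraction of the edges of the second half that follow $u$. In both cases $f\ge1/4$. The coin therefore moves the position of $u$ by $\pm\Delta$, in the same direction as $\alpha$, where
$$\Delta=\frac f{2N}\ge\frac1{8N}.$$
The position of $v$ does not move. Hence $P$ is the path that became shorter, and it became shorter by $\Delta$. Each of the two paths is $P$ with probability $1/2$, and their old lengths sum to $C$. The expected new length of $P$ is thus $C/2-\Delta$.

It follows that the packets of the last step have expected total distance $q(\Lambda-C/2+\Delta)$. Adding the first batch gives at least $q(\Lambda+1/(16N))$. We divide by $\Lambda\le3$ to finish the proof.
\end{proof}

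\begin{lemma}
\label{l:value}
For every $T$, the first $T$ windows form an attack of value at least
$$q\Bigl(T+\frac{\min\{T,LN^2\}}{96N}\Bigr).$$
\end{lemma}
\begin{proof}
During a phase, $X=2N\alpha-N$ performs a simple random walk from 0 until it reaches $\pm N$. We reset $X$ to 0 whenever a phase ends. Let $Z=jN^2+X^2$, where $j$ is the number of completed phases. A reset does not change $Z$. An active window increases $Z$ by 1 in expectation, and other windows leave it unchanged. Thus $\E[Z]\le i$ after $i$ windows.

Once all phases are complete, $Z=LN^2$. By Markov's inequality, window $i+1$ is active with probability at least $1-i/(LN^2)$. With $T'=\min\{T,LN^2\}$, the expected number of active windows is at least $\sum_{i=0}^{T'-1}(1-i/T')\ge T'/2$. Now apply Lemma~\ref{l:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ring}]
Let $N$ be the largest power of two that is at most $\min\{1/(200\ve),\,k^2/16\}$. We choose $\ve_0$ and $m_0$ so that $N\ge3200$. Set
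$$T_0=\frac{LN}{200\ve}\ \ge\ LN^2.$$
For $T\le T_0$ we have $\min\{T,LN^2\}\ge T\cdot LN^2/T_0=200\ve NT$. By Lemma~\ref{l:value} there is an attack of $T$ windows with value at least $(1+2\ve)qT$. Also, $\ve T_0=LN/200\ge16\ge8(1+\ve)$. Lemma~\ref{l:window}, with $\ve'=2\ve$, now excludes every $W\le T_0w$.

It remains to show that $LN=\Omega(\ve^{-1}\ln(1+\ve m^2))$. If $k^2/16\le1/(200\ve)$, then $N=k^2/16\ge m^2/1024$, and we use $L\ge1$ and $\ln(1+\ve m^2)\le\ve m^2$. Otherwise $N>1/(400\ve)$, and~(\ref{eq:ring}) gives
$$2^L\ \ge\ \min\{25\ve k^2,\ k/2\}\ \ge\ \min\{\ve m^2/3,\ m/16\}.$$
As $\ve\le1$, this implies $\ve m^2\le256\cdot4^L$. Since $L\ge1$, we conclude that $\ln(1+\ve m^2)=O(L)$.
\end{proof}

\paragraph{Remarks.}
Theorem~\ref{t:ring} still holds if the algorithm may wait $w-2$ steps after an injection before it fixes the path. Packets are injected only at the first and last steps of a window, and the coin is tossed at the last step. No new coin of the attack is tossed during the wait. The load $A_\tau$ is therefore still determined by ${\cal F}_\tau$, which is all that Lemma~\ref{l:dual} needs. The idle steps in Lemma~\ref{l:window} keep different copies of the attack apart.

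One more step of waiting removes the difficulty completely. An algorithm that may wait $w-1$ steps sees a whole input window before routing it. With unlimited computation it then achieves $W=w$ and $R=r$.

\subsection{Very Small Rate Increases}

For $\ve\le m^{-2}$, Theorem~\ref{t:ring} gives $W=\Omega(wm^2/\ve)$. The following simple observation, in the spirit of~\cite{Barany}, shows that no network gives more. It makes no claim about running time.

\begin{lemma}
\label{l:stock}
On every network with $m$ links, some deterministic online algorithm achieves window $w\lceil m^2/\ve\rceil$.
\end{lemma}
\begin{proof}
A node $s$ of out-degree $\deg(s)$ is the source of at most $q\deg(s)$ packets in an input window. For each other node $d$ reachable from $s$, keep a stock of $q\deg(s)$ paths from $s$ to $d$, initially arbitrary. There are at most $m$ possible destinations, so the stocks hold at most $qm^2$ paths in total.

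Each packet takes a path from the stock for its source and destination. At the end of an input window, compute paths for the packets of that window that use each link at most $q$ times, and add these paths to the stocks. This restores the size of every stock. A path used during $t$ consecutive windows was either in stock at their start or added during them. Hence each link has load at most $qm^2+qt$ in these windows, which is at most $(1+\ve)qt$ for $t=\lceil m^2/\ve\rceil$.
\end{proof}

Thus, for $\ve\le\ve_0$ and $m\ge m_0$, the optimal worst-case ratio $W/w$ lies between
$$\Omega\bigl(\ve^{-2}\ln(1+\ve m^2)\bigr)\qquad\mbox{and}\qquad O\bigl(\ve^{-2}\min\{\ln m,\ \ve m^2\}\bigr).$$

\section{Burstiness and Delay}
\label{s:delay}

A set of paths has {\em rate $R$ and burst $B$} if, in every interval of $\tau$ steps, at most $R\tau+B$ of the injected packets use any one link. Such an interval meets at most $\tau/w+2$ input windows. Every feasible sequence therefore has paths of rate $r$ and burst $2q$. An online algorithm needs a much larger burst, even at the higher rate $R$.

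\begin{corollary}
\label{c:delay}
Let $\ve$ and the ring be as in Theorem~\ref{t:ring}. For every online algorithm there is a feasible sequence, lasting some number $\tau$ of steps, on which the expected maximum load is at least $R\tau+B$, where
$$B=\Omega\bigl(q\,\ve^{-1}\ln(1+\ve m^2)\bigr).$$
If $r=1/(1+\ve)$, then the expected maximum delay on this sequence is at least $B$ under every scheduling protocol.
\end{corollary}
\begin{proof}
Take $T=\lfloor T_0\rfloor$ in the proof of Theorem~\ref{t:ring}, and let $\tau=Tw$ and $B=\ve qT$. The attack has value at least $(1+2\ve)qT=R\tau+B$. By Lemma~\ref{l:dual}, one of its outcomes is the required sequence. If a link has load $A$, then some packet crosses it at step $A$ or later, although that packet was injected by step $\tau$. For $R=1$ this gives the second claim.
\end{proof}

The extra delay is caused by the early choice of paths. In each window of this sequence, the adversary's routes are link-disjoint paths that carry $q$ packets each. If $w\ge q+n$, these packets can all be delivered during the following window, with delay at most $2w$.

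Our last result concerns unit jobs on $k$ machines, where each job comes with a set of machines on which it may run. An {\em immediate dispatch} algorithm assigns each job to a machine when the job arrives. The {\em flow time} of a job is the time from its arrival to its completion.

\begin{corollary}
For each fixed $\ve\in(0,1]$ and all sufficiently large $k$, every immediate dispatch algorithm with speed $1+\ve$, even a randomized one, has competitive ratio at least $(\ln k)/(16\ve)$ for maximum flow time against an optimum with speed 1.
\end{corollary}
\begin{proof}
Use the attack from the proof of Theorem~\ref{t:sharp} with $2\ve$ in place of $\ve$, and with $\gamma=1/2$, $m=k$ and $q=w$. Regard the servers as machines, and a packet injected at $s_U$ as a job that may run on $U$. By~(\ref{eq:T0}) and $\varphi(2\ve)\le2\ve^2$, the attack lasts $T_0\ge(\ln k)/(4\ve^2)$ windows.

By Lemma~\ref{l:dual}, for some outcome the busiest machine receives at least $(1+2\ve)wT_0$ jobs in expectation. All jobs arrive by time $wT_0$, so the expected maximum flow time is at least
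$$\frac{(1+2\ve)wT_0}{1+\ve}-wT_0\ \ge\ \frac{\ve wT_0}2\ \ge\ \frac{w\ln k}{8\ve}.$$
An offline schedule can run the jobs of each window during the next one, with maximum flow time at most $2w$.
\end{proof}

\section{Conclusions}

We have shown that, against a weakly admissible adversary and for a fixed rate increase, shortest-path routing with exponential weights has an asymptotically optimal worst-case window, including the leading constant. For small rate increases a ring is already as hard as any network, up to constant factors, outside a narrow range of $\ve$ just above $m^{-2}$. A logarithmic gap remains in that range. Our lower bounds allow the algorithm complete and current knowledge of the past. The variants in~\cite{AFGZ} that exchange information only once per window have windows larger by a polynomial factor in $m$, and it would be interesting to find the optimal window under that restriction.

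\end{document}
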